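# Limits of SVD-Free Spectral Regularization: Gap-Free Local Linear Rates in Closed Form Require an Algebraic Derivative

Claude

*Autonomous unpublished manuscript*

***Abstract*—The generalized unitarily invariant gauge (GUIG) replaces a spectral penalty $\sum_i g(\sigma_i(X))$ by a formula that needs no singular value decomposition (SVD). We ask when such a formula admits a local linear convergence rate that is independent of the gaps between singular values. We consider analytic, increasing, concave $g$ and nondegenerate solutions whose rank equals the rank budget. For elementary $g$, in denoising near a repeated singular value, a closed-form reformulation with such a rate exists if and only if $g'$ is algebraic. For the Schatten-$p$ penalty, this means that $p$ is rational. Closed forms may use any auxiliary variables, provided that each operation is analytic at the solution. If $g'$ is not algebraic, every sufficient-decrease method on every closed form has worst-case error $\Omega(k^{-2})$ after $k$ steps. For analytic GUIG factorizations of any nonlinear $g$, the bound rises to $\Omega(k^{-1})$. The GUIG algorithm is this slow on an $8\times8$ completion problem, even from the exact spectral initialization. For rational $p$, we give a two-factor regularizer that uses only arithmetic and has a gap-free local linear rate.**

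***Index Terms*—Low-rank matrix recovery, Spectral regularization, Bilinear factorization, Iteration lower bounds, Ax's theorem.**

## I. Introduction

Concave penalties on singular values are a standard tool in low-rank matrix recovery. With a least-squares loss and a rank budget $d$, the problem is

$$\operatorname{opt}(M)=\min_{\operatorname{rank}X\le d}\mathcal F(X,M),\qquad \mathcal F(X,M)=f(X,M)+S(X),\tag{1}$$

where $X,M\in\mathbb R^{m\times n}$ and

$$f(X,M)=\tfrac12\sum_{i,j}\omega_{ij}(X_{ij}-M_{ij})^2,\qquad S(X)=\sum_{i=1}^d g(\sigma_i(X)).$$

Common choices of $g$ are $x^p$, $\log(1+x)$, $x/(1+x)$ and $1-e^{-x}$ [2].

Jia, Feng, Wang and Zhang [1] use the GUIG function to remove the SVD from (1). When $g(x)=\min_{ab=x}g_1(a)+g_2(b)$, their bilinear form is

$$S(X)=\min_{UV^T=X}\ \sum_{i=1}^d g_1(\|U_{\cdot i}\|)+g_2(\|V_{\cdot i}\|).\tag{2}$$

They minimize the resulting objective by an accelerated block prox-linear method, and their convergence theorem gives no rate. The strongest rate we know for this model is due to Chen, Sun and Zhang [3]. For Schatten penalties with a least-squares loss, and under conditions on the regularization parameter, they prove Kurdyka–Łojasiewicz exponent $1/2$ and deduce linear convergence. Such a result concerns one instance at a time.

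Problem (1) does not become ill conditioned when two positive singular values of its solution approach each other. The optimal factors in (2) do become sensitive, because they are singular vectors. We determine what this costs, and for which penalties a different SVD-free formula can avoid the cost. All results are local and concern nondegenerate solutions of rank $d$.

First, we prove a lower bound for all closed-form reformulations of denoising, bilinear or not. If $g'$ is not algebraic, then near a repeated singular value every sufficient-decrease method has worst-case error $\Omega(k^{-2})$ (Theorems 1 and 2). This applies to $1-e^{-x}$ and to $x^p$ with irrational $p$.

Second, we prove the converse for elementary $g$ (Theorems 3 and 4). For rational $p$ the construction is a rational function of the two factors. For example, every $X$ of rank $d$ satisfies

$$\sum_i\sigma_i(X)^{1/2}=\min_{UV^T=X}\ \tfrac34\|U\|^2+\tfrac14\|V(U^TU)^{-1}\|^2.\tag{3}$$

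Third, we show that (2), with $g_1,g_2$ analytic on $(0,\infty)$, has worst-case error $\Omega(k^{-1})$ for every nonlinear $g$ (Theorem 5).

Fourth, we give a completion problem with $p=1/2$ on which the algorithm of [1] needs $\Omega(1/\epsilon)$ iterations from the exact spectral initialization. From the same point, gradient descent using (3) needs $O(\log(1/\epsilon))$ iterations (Theorem 6).

*Notations:* Throughout, $2\le d\le\min(m,n)$. The function $g$ is continuous, strictly increasing and concave on $[0,\infty)$, analytic on $(0,\infty)$, and $g(0)=0$. The weights $\omega_{ij}$ are positive, and *denoising* means $\omega\equiv1$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\circ$ for the entrywise product. The matrix $J\in\mathbb R^{m\times n}$ is $I_d$ padded with zeros. We put $h(y)=g(\sqrt y)$, so that

$$h'(x^2)=\frac{g'(x)}{2x},\qquad h''(x^2)=\frac{xg''(x)-g'(x)}{4x^3}<0.\tag{4}$$

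Positive constants $c,C$ may change between occurrences. They may depend on the base instance, but never on the iteration count or the size of a perturbation.

## II. Related Work

### A. Factorized Spectral Penalties

Column-norm formulas were also developed in [4]–[6]. In particular, [4, Theorem 1] shows that the identity behind (2) holds for every nondecreasing concave $g$ with $g(0)=0$. The algorithms in [4], [7] refactor their iterates by an SVD, and [7] reports an empirical advantage over proximal alternating linearized minimization. Our lower bounds identify a situation in which a long step of this kind is necessary. That SVD-type parametrizations can misbehave at repeated singular values is known from the study of optimization landscapes [8].

Spectral norms of the factors, and products of more than two factors, are used in [9]. Our construction uses the tangent bound of iteratively reweighted least squares [10]. We tie its weight matrix to $U^TU$, which removes the fractional matrix powers for rational $p$.

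### B. Local Rates and Closed Forms

Sufficient decrease is the basic hypothesis in the convergence framework of [11]. The equivalence of quadratic growth, exponent $1/2$ and the Morse–Bott property is established in [12], [13]. Theorem 1 adapts the splitting argument of [12] to families of instances.

Jones *et al.* [14] used Ax's theorem [15] to show that certain holomorphic functions cannot be obtained from others by nonsingular implicit definitions. Lemma 3 applies their idea to the exchange of two eigenvalues. We know of no earlier use of it for iteration lower bounds.

## III. Closed-Form Representations

### A. Two Possible Rates

**Definition 1.** *An instance $M^*$ is* well posed *if (1) has a unique solution $X^*$, this solution has rank $d$, and $\mathcal F(X,M^*)\ge\operatorname{opt}(M^*)+c\|X-X^*\|^2$ for all $X$ of rank $d$ near $X^*$.*

**Lemma 1.** *(a) Near a well-posed $M^*$, the solution $X_M$ is unique, and $X_M$ and $\operatorname{opt}(M)$ are analytic. Moreover, $\mathcal F(X,M)-\operatorname{opt}(M)\ge c\|X-X_M\|^2$ for $X$ of rank $d$ near $X^*$.*

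*(b) Suppose that $\frac12(x-\mu)^2+g(x)$ has a unique minimizer $\sigma$ on $[0,\infty)$, with $\sigma>0$ and $1+g''(\sigma)>0$. Then $\mu J$ is a well-posed denoising instance with solution $\sigma J$. This hypothesis holds for all large $\mu$ outside a countable set.*

*Proof.* See Appendix A-A. □

**Definition 2.** *A* representation *at a well-posed $M^*$ is a real analytic function $F(z,M)$, defined near a point $(z^*,M^*)$, whose error*

$$\mathcal E(z,M)=F(z,M)-\operatorname{opt}(M)$$

*is nonnegative and vanishes at $(z^*,M^*)$. It is* regular *if there are a fixed step size and a number $\theta<1$ such that gradient descent in $z$ satisfies $\mathcal E(z_k,M)\le\theta^k\mathcal E(z_0,M)$ for all $k$ and all $(z_0,M)$ near $(z^*,M^*)$.*

The variable $z$ may have any finite dimension. It can hold two factors, many factors, or auxiliary weights. If $X^*$ has a repeated positive singular value, regularity gives a single rate for all small gaps.

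**Definition 3.** *A sequence $(z_j)$ is* $K$-bounded *for the instance $M$ if*

$$\sum_j\|z_{j+1}-z_j\|^2\le K\,\mathcal E(z_0,M).\tag{5}$$

Sufficient decrease, $F(z_j,M)-F(z_{j+1},M)\ge K^{-1}\|z_{j+1}-z_j\|^2$, implies (5). Condition (5) also allows nonmonotone steps, randomization, and full knowledge of the solution.

**Theorem 1.** *Every representation satisfies exactly one of the following statements.*

1) *It is regular.*
2) *For each $K>0$ there is $c>0$ with the following property. For every large $k$ there is a pair $(z_0,M)$, tending to $(z^*,M^*)$ as $k\to\infty$, such that every $K$-bounded sequence from $z_0$ has $\min_{j\le k}\mathcal E(z_j,M)\ge c/k^2$.*

*Proof.* See Appendix A-B. □

### B. A Lower Bound for Every Closed Form

To prove impossibility, we interpret "SVD-free formula" generously. Real analytic germs are identified with their holomorphic extensions.

**Definition 4.** *A holomorphic germ at $u^*$ is a* closed form *if it is one of the components of a holomorphic solution $y(u)\in\mathbb C^N$ of*

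$$\Phi(u,y,e^y)=0.\tag{6}$$

*Here $\Phi$ consists of $N$ complex polynomials, $e^y$ is taken entrywise, and the Jacobian of $y\mapsto\Phi(u^*,y,e^y)$ is invertible at $y(u^*)$.*

By Lemma 2 in the appendix, this class contains every finite expression in arithmetic, exponentials, logarithms and real powers whose operations are analytic at the base point. It even contains square roots of positive definite matrices. The Schatten formulas of [1] are closed forms for every real $p\in(0,1]$ once zero columns are deleted. What the definition excludes is a singular step, such as extracting an individual singular value where two coincide.

**Theorem 2.** *Let $M^*$ be a well-posed denoising instance in which two of the $d$ largest singular values are equal. If $g'$ is not an algebraic function, then no closed-form representation at $M^*$ is regular. Hence every such representation obeys the $\Omega(k^{-2})$ bound of Theorem 1.*

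*Proof.* See Appendix A-C. □

The exponent 2 is the best possible for $K$-bounded sequences, as the next example shows.

**Example 1.** Let $m=n=d=2$, let $M^*=\mu I$ be as in Lemma 1(b), and let $g$ be a closed form at $\sigma$. Write $X$ as the real-linear map $\xi\mapsto\alpha\xi+\zeta^2\bar\xi$ of $\mathbb C$. Near $(\alpha,\zeta)=(\sigma,0)$ its singular values are $|\alpha|\pm|\zeta|^2$, so $\mathcal F$ is a closed form in $z=(\alpha,\zeta)$.

For any $\beta\in\mathbb C$, one square root satisfies $|\zeta-\sqrt\beta|^2\le|\zeta^2-\beta|$. By Lemma 1(a), some minimizer therefore lies within squared distance $C\sqrt{\mathcal E(z_0,M)}$ of $z_0$. Walking to it in $k$ equal steps is $K$-bounded unless $\mathcal E(z_0,M)\le(C/Kk)^2$ already.

### C. A Regular Bilinear Representation

Let $U\in\mathbb R^{m\times d}$ have full column rank, let $V\in\mathbb R^{n\times d}$, and put $A=U^TU$ and $B=V^TV$. For an integer $l\ge1$, define

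$$R_l(U,V)=\operatorname{tr}g(A^l)+\tfrac12\operatorname{tr}\big[g'(A^l)A^{1-l}(B-A^{2l-1})\big].\tag{7}$$

**Theorem 3.** *We have $R_l(U,V)\ge S(UV^T)$, with equality exactly when $B=A^{2l-1}$. Every $X$ of rank $d$ has a factorization attaining equality. At every well-posed $M^*$ and every such factorization $z^*$ of $X^*$, the representation $f(UV^T,M)+R_l(U,V)$ is regular.*

*Proof.* See Appendix A-D. □

**Example 2.** For $g(x)=x^p$ with $p=j/l\in(0,1]$ and integers $j,l\ge1$,

$$R_l=\Big(1-\frac p2\Big)\operatorname{tr}A^j+\frac p2\operatorname{tr}\big(A^{j+1-2l}B\big).$$

Only integer powers occur. The case $j=l=1$ is the usual factorization of the nuclear norm, and $j=1$, $l=2$ gives (3).

**Example 3.** For $g(x)=\log(1+x)$,

$$R_1=\log\det(I+A)+\tfrac12\operatorname{tr}\big[(I+A)^{-1}(B-A)\big].$$

Call $g$ *elementary* if it is built from algebraic functions, exponentials and logarithms, in the sense of Liouville.

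**Theorem 4.** *Let $g$ be elementary and let $M^*$ be as in Theorem 2. A regular closed-form representation at $M^*$ exists if and only if $g'$ is algebraic. For $g(x)=x^p$ with $0<p\le1$, one exists if and only if $p$ is rational.*

*Proof.* See Appendix A-E. □

## IV. Lower Bounds for GUIG Regularized Recovery

### A. Column-Norm Regularizers

Formula (2) is slow even for penalties that have a regular closed form. The following bound does not require the regularizer to be separable.

**Theorem 5.** *Let $M^*$ be well posed. Suppose that all $d$ positive singular values of $X^*$ equal $\sigma$, with $g''(\sigma)<0$. Let $z^*=(U^*,V^*)$ factor $X^*$, each factor having orthogonal columns. Let $R$ be an analytic function of the $2d$ column norms such that $R(U,V)\ge S(UV^T)$ near $z^*$, with equality at $z^*$. Put $F=f(UV^T,M)+R(U,V)$ and $M_\gamma=M^*+\gamma T$.*

*Suppose that, as $\gamma\downarrow0$, two positive singular values of $X_{M_\gamma}$ differ by $\Omega(\gamma)$, and that their unit right singular vectors have inner products with $V^*_{\cdot1}$ bounded away from zero. Then for all $K,C_0>0$ there is $c>0$ such that, for small $\gamma$, every $K$-bounded sequence with $\|z_0-z^*\|\le C_0\gamma$ satisfies*

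$$\mathcal E(z_j,M_\gamma)\ge c\gamma^2\qquad\text{for all }j\le c\gamma^{-2}.\tag{8}$$

*Proof.* See Appendix A-F. □

Such instances exist for (2) whenever $g$ is nonlinear and $g_1,g_2$ are analytic on $(0,\infty)$. Since $g''$ has countably many zeros, Lemma 1(b) gives a denoising instance $\mu J$ with $g''(\sigma)<0$. Take coordinate-aligned optimal factors, and let $T$ be the matrix

$$N=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$$

padded with zeros. The leading $2\times2$ block of $X_{M_\gamma}$ has the eigenvectors of $N$ and an eigenvalue gap of order $\gamma$. Choosing $\gamma^2=c/k$ in (8) gives the $\Omega(1/k)$ bound.

### B. Matrix Completion

In denoising, spectral initialization already supplies the optimal singular vectors. With missing entries it need not. Let $\Omega$ consist of the off-diagonal positions of an $8\times8$ matrix, and put

$$H=I_2\otimes\tfrac12\mathbf 1_4,\qquad \bar M_\gamma=\begin{pmatrix}\frac43(1+\gamma)&\gamma\\ \gamma&\frac43(1-\gamma)\end{pmatrix},\qquad M_\gamma=H\bar M_\gamma H^T.$$

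For $d=2$ and $g(x)=\frac12\sqrt x$, the GUIG objective is

$$F(U,V)=\tfrac12\|\mathcal P_\Omega(UV^T-M_\gamma)\|^2+r(U)+r(V),\qquad r(Y)=\tfrac14\sum_i\|Y_{\cdot i}\|.\tag{9}$$

Algorithm 1 of [1] updates each block $Y\in\{U,V\}$ in turn by

$$\hat Y=Y_j+w_j(Y_j-Y_{j-1}),\qquad Y_{j+1}=\operatorname{prox}_{r/\tau_j}\big(\hat Y-\nabla_Yf(\hat Y)/\tau_j\big),\tag{10}$$

and then deletes zero columns. Here $f$ is the loss in (9) and $Y_{-1}=Y_0$. For each block, $\tau_j$ is the maximum of a fixed $\tau_{\min}>0$ and the squared operator norm of the other current factor. We allow any $0\le w_j\le0.99\sqrt{\tau_{j-1}/\tau_j}$, which covers the extrapolation and restart rules of [1].

We initialize with the balanced factors of the exact rank-two truncated SVD of $\mathcal P_\Omega M_\gamma$. The power-method approximation of this SVD and the step-size continuation heuristic of [1] are not analyzed.

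**Theorem 6.** *For small $\gamma>0$, all global minimizers of (9) have the same product $X_\gamma$, and the following statements hold with constants independent of $\gamma$.*

1) *The iterates (10) satisfy $F(U_j,V_j)-\min F\ge c\gamma^2$ for all $j\le c\gamma^{-2}$.*
2) *They satisfy $\|U_jV_j^T-X_\gamma\|\ge c\gamma$ for all but at most $C$ of these indices.*
3) *Replace $r(U)+r(V)$ by $\frac38\|U\|^2+\frac18\|V(U^TU)^{-1}\|^2$. The minimum is unchanged, and gradient descent from the same point, with a suitable fixed step size, has error at most $C\theta^j\gamma^2$, where $\theta<1$.*

*Proof.* See Appendix A-G. □

### C. Complexity Analysis

Taking $\epsilon=c\gamma^2/2$ in Theorem 6 separates $\Omega(1/\epsilon)$ iterations from $O(\log(1/\epsilon))$. By repeated squaring, the regularizer of Example 2 and its gradient cost $O((m+n)d^2+d^3\log(2l))$ arithmetic operations. For fixed $p$, this is within the $O(mnd)$ cost of a GUIG iteration.

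## V. Conclusion

Among the elementary penalties considered here, those with an algebraic derivative are exactly the ones whose denoising problem has a closed form with a gap-free local linear rate. Analytic GUIG factorizations miss this rate for every nonlinear penalty.

The lower bounds concern exact reformulations and $K$-bounded methods. They do not exclude approximating $g$ by another penalty or refactoring the iterates by an SVD. The construction (7) needs full column rank, so it applies after the rank has been selected.

## Appendix A: Proofs

### A. Proof of Lemma 1

(a) On the manifold of rank-$d$ matrices, $S(X)=\operatorname{tr}h(P^TXX^TP)$, where $P$ is a locally analytic orthonormal basis of the range of $X$. Thus $S$ is analytic there. Quadratic growth makes the Hessian of $\mathcal F(\cdot,M^*)$ at $X^*$ positive definite in a chart. The implicit function theorem gives an analytic local minimizer $X_M$ with uniform quadratic growth. Coercivity, continuity and the uniqueness of $X^*$ force all global minimizers into this chart when $M$ is near $M^*$.

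(b) Let $X$ have rank at most $d$ and singular values $x_i$. Put $\Delta=\sum_i x_i-\langle X,J\rangle\ge0$. Then

$$\mathcal F(X,\mu J)=\sum_{i=1}^d\big[\tfrac12(x_i-\mu)^2+g(x_i)\big]+\mu\Delta,\qquad \|X-\sigma J\|^2=\sum_{i=1}^d(x_i-\sigma)^2+2\sigma\Delta.$$

Since $\mu=\sigma+g'(\sigma)>0$, these identities give uniqueness and quadratic growth.

Scalar minimizers are monotone in $\mu$, hence unique outside a countable set. They are positive once $g(\mu)<\mu^2/2$, which holds for large $\mu$. Finally, $1+g''$ is analytic and is not identically zero because $g'>0$. Its zeros therefore exclude only countably many $\mu$. □

### B. Proof of Theorem 1

Translate $z^*$ to zero and use $w=M-M^*$ as the parameter. Choose orthogonal coordinates $z=(a,b)$, where $b$ spans the kernel of $\nabla_z^2\mathcal E(0,0)$. On a small product neighborhood, $\mathcal E$ is $\kappa$-strongly convex in $a$ for some $\kappa>0$, with an analytic minimizer $a(b,w)$. Put

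$$\Psi(b,w)=\mathcal E\big((a(b,w),b),w\big)\ge0.$$

Let $L>\kappa$ be a local Lipschitz constant of $\nabla_z\mathcal E$. Nonnegativity gives $\|\nabla_z\mathcal E\|^2\le2L\mathcal E$ on a smaller neighborhood.

*Case 1: $\Psi\equiv0$.* Strong convexity in $a$ gives $\|\nabla_z\mathcal E\|^2\ge2\kappa\mathcal E$. A gradient step of size $1/L$ multiplies $\mathcal E$ by at most $1-\kappa/L$ and has length at most $\sqrt{2\mathcal E/L}$. The total length is $O(\sqrt{\mathcal E(z_0,w)})$, so by induction the iterates stay in the neighborhood. The representation is regular.

*Case 2: $\Psi\not\equiv0$.* There are an integer $\nu\ge1$ and a nonzero polynomial $Q\ge0$ such that

$$\Psi(\delta b,\delta^2w)=\delta^\nu Q(b,w)+O(\delta^{\nu+1})$$

uniformly on bounded sets. Nonnegativity for both signs of $\delta$ makes $\nu$ even. Also, $\nabla\Psi(0,0)=0$ and $\Psi(b,0)\le\mathcal E((0,b),0)=O(\|b\|^3)$, which rules out $\nu=2$. Hence $\nu\ge4$.

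Choose $b_0,w_0$ and $\rho>0$ so that $Q(\cdot,w_0)>0$ on the closed ball of radius $\rho$ about $b_0$. For small $\delta>0$, set $w=\delta^2w_0$ and $z_0=(a(\delta b_0,w),\delta b_0)$. Since $\mathcal E\ge\Psi$,

$$\mathcal E(z_0,w)\le C\delta^\nu,\qquad \mathcal E(z,w)\ge c\delta^\nu\quad\text{whenever }\|z-z_0\|\le\rho\delta.\tag{11}$$

By Cauchy–Schwarz, a $K$-bounded sequence has $\|z_j-z_0\|^2\le kKC\delta^\nu$ for $j\le k$. Choose $\delta$ by $kKC\delta^{\nu-2}=\rho^2$. Then (11) gives $\mathcal E(z_j,w)\ge ck^{-\nu/(\nu-2)}\ge ck^{-2}$ for all $j\le k$.

The two alternatives exclude each other. Indeed, for a regular representation, the bound $\|\nabla_z\mathcal E\|^2\le2L\mathcal E$ keeps gradient descent near $z^*$ and makes it $K$-bounded for a fixed $K$. □

We record two consequences of this proof.

**(R1)** If $F$ is regular, then $\operatorname{opt}(M)=F((a,0),M)$, where $a$ solves the nonsingular system $\nabla_aF((a,0),M)=0$.

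**(R2)** Suppose that for every $(z,M)$ near the base point, some zero $z'$ of $\mathcal E(\cdot,M)$ satisfies $\|z-z'\|^2\le C\mathcal E(z,M)$. Then $F$ is regular, because (11) with $\nu\ge4$ is impossible.

### C. Proof of Theorem 2

**Lemma 2.** *Closed forms include polynomials, $\exp$, and the reciprocal and logarithm at nonzero points. They include all real analytic algebraic germs. They are preserved by composition, partial differentiation and nonsingular implicit definition.*

*Proof.* The first examples are immediate from (6). For instance, use $uy-1=0$ and $e^y-u=0$. By the Artin–Mazur theorem [16, Theorem 8.4.4], a real analytic algebraic germ is a component of the solution of a polynomial system with invertible Jacobian.

For composition, concatenate the defining systems. For differentiation, append the derivative of (6), treating $\partial y/\partial u_i$ as new unknowns. In both cases the Jacobian is block triangular with invertible diagonal blocks. For an implicit definition, append the defining equations and treat the variables being solved for as unknowns. The Schur complement of the old Jacobian is the Jacobian of these equations, which is invertible by hypothesis. □

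We use the following form of Ax's theorem [15]: *if $\xi_1,\dots,\xi_L\in s\,\mathbb C[[s]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(s,\xi,e^\xi)$ has transcendence degree at least $L$ over $\mathbb C(s)$.*

**Lemma 3.** *Let $\phi$ be holomorphic near $\mu$. If the entries of $\phi(W)$, as functions of a symmetric $2\times2$ matrix $W$, are closed forms at $\mu I$, then $\phi$ is algebraic.*

*Proof.* Translate so that $\mu=0$. Take one system (6) whose solution $y(W)$ includes all entries of $\phi(W)$. Put $\alpha=s^2+s^3$ and $\beta=s^2-s^3$, and consider two curves of complex symmetric matrices:

$$W_1(s)=s^2I+\frac12\begin{pmatrix}s^2+s^4&\mathrm i(s^2-s^4)\\ \mathrm i(s^2-s^4)&-s^2-s^4\end{pmatrix},\qquad W_2(s)=\begin{pmatrix}\alpha&0\\0&0\end{pmatrix}.$$

For $t=1,2$, let $y^{(t)}=y(W_t(s))$ and $\mathbb K_t=\mathbb C(s,y^{(t)},e^{y^{(t)}})\subset\mathbb C((s))$. Let $\mathcal L_t$ be the $\mathbb Q$-span of the series $y_i^{(t)}-y_i^{(t)}(0)$, and let $L_t=\dim\mathcal L_t$. All transcendence degrees below are over $\mathbb C(s)$.

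*Step 1: $\phi(\alpha)$ belongs to both fields.* It is an entry of $\phi(W_2)$. The eigenvalues of $W_1$ are $\alpha$ and $\beta$, so also

$$\phi(\alpha)=\frac{\operatorname{tr}[(W_1-\beta I)\phi(W_1)]}{\alpha-\beta}\in\mathbb K_1.$$

*Step 2: $\operatorname{trdeg}\mathbb K_t\le L_t$.* Drop the superscript on $y$. The derivations of $\mathbb K_t$ over $\mathbb C(s)$ form a $\mathbb K_t$-vector space of dimension $\operatorname{trdeg}\mathbb K_t$. On this space define the linear functionals

$$\ell_i(\partial)=e^{-y_i}\partial(e^{y_i})-\partial y_i.$$

If $\sum n_iy_i$ is constant for some integers $n_i$, then $\prod(e^{y_i})^{n_i}$ is constant too, so $\sum n_i\ell_i=0$. The functionals therefore span a space of dimension at most $L_t$.

Suppose that all $\ell_i$ vanish on $\partial$. Applying $\partial$ to (6) gives $\mathcal J\,\partial y=0$, where $\mathcal J$ is the Jacobian along the curve. Its determinant is nonzero at $s=0$, so $\partial y=0$. Then $\partial e^y=0$ and $\partial=0$. The functionals have no common kernel, which proves the bound.

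*Step 3: $\mathcal L_1\cap\mathcal L_2=\{0\}$.* Every element of $\mathcal L_1$ is even in $s$, because $W_1$ is. A nonzero element of $\mathcal L_2$ has the form $a\alpha^q+O(\alpha^{q+1})$ with $a\ne0$ and $q\ge1$. Its coefficient of $s^{2q+1}$ is $qa\ne0$, so it is not even.

*Step 4.* By Step 3 and Ax's theorem, the compositum $\mathbb K_1\mathbb K_2$ has transcendence degree at least $L_1+L_2$. If the common element $\phi(\alpha)$ were transcendental, Step 2 would bound this degree by

$$1+(L_1-1)+(L_2-1)<L_1+L_2.$$

Hence $\phi(\alpha)$ is algebraic over $\mathbb C(s)$, and therefore over $\mathbb C(\alpha)$. □

*Proof of Theorem 2.* Suppose that a closed-form representation is regular. By (R1) and Lemma 2, $\operatorname{opt}$ is a closed form at $M^*$. Since $\nabla\operatorname{opt}(M)=M-X_M$, so are the entries of $X_M$.

After orthogonal changes of basis, $M^*$ is diagonal and contains a block $\mu I_2$ among its $d$ largest singular values. By von Neumann's trace inequality, a denoising solution is obtained by replacing each of the $d$ largest singular values $y$ by a minimizer of $\frac12(x-y)^2+g(x)$, and the others by zero.

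Well-posedness therefore implies that the $d$ largest singular values of $M^*$ strictly exceed the others. It also implies that the scalar minimizer $\sigma$ at $y=\mu$ is unique and positive, with $1+g''(\sigma)>0$. For $y$ near $\mu$, the scalar minimizer is thus $\phi(y)$, where $\phi$ is the local inverse of $x\mapsto x+g'(x)$.

Replace the block $\mu I_2$ by a nearby symmetric $W$. The corresponding block of $X_M$ is $\phi(W)$. By Lemma 3, $\phi$ is algebraic. Its inverse is then algebraic, and so is $g'$. □

### D. Proof of Theorem 3

Write $U=PA^{1/2}$ with $P^TP=I$, and put

$$X=UV^T,\qquad Y=A^{2l},\qquad Z=P^TXX^TP=A^{1/2}BA^{1/2}.$$

Then $S(X)=\operatorname{tr}h(Z)$. By (4), $R_l=\operatorname{tr}[h(Y)+h'(Y)(Z-Y)]$. If $(y_i,\xi_i)$ and $(t_j,\eta_j)$ are orthonormal eigensystems of $Y$ and $Z$, then

$$R_l-S(X)=\sum_{i,j}\langle\xi_i,\eta_j\rangle^2\big[h(y_i)+h'(y_i)(t_j-y_i)-h(t_j)\big].$$

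By strict concavity, this is nonnegative and vanishes exactly when $Y=Z$, that is, when $B=A^{2l-1}$. Near $z^*$ each bracket is at least $c(t_j-y_i)^2$, so

$$R_l-S(X)\ge c\|Z-Y\|^2.\tag{12}$$

Conversely, take any $X'$ of rank $d$ and any orthonormal basis $P'$ of its range. Equality is attained by

$$A'=(P'^TX'X'^TP')^{1/(2l)},\qquad U'=P'A'^{1/2},\qquad V'=X'^TP'A'^{-1/2}.\tag{13}$$

Now let $(z,M)$ be near the base point, with $z=(U,V)$. Let $\Pi$ be the orthogonal projector onto the range of $X_M$. Apply (13) with $X'=X_M$ and $P'=\Pi P(P^T\Pi P)^{-1/2}$. This gives a zero $z'$ of $\mathcal E(\cdot,M)$.

All these maps are locally Lipschitz, and $P'=P$ when $X_M=X$. Since $A=Y^{1/(2l)}$ and $V=X^TPA^{-1/2}$, we obtain

$$\|z'-z\|^2\le C\big(\|X-X_M\|^2+\|Z-Y\|^2\big)\le C\mathcal E(z,M).$$

The last inequality uses Lemma 1(a) and (12). Regularity follows from (R2). □

### E. Proof of Theorem 4

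Necessity is Theorem 2. For sufficiency, Theorem 3 reduces the claim to showing that $R_1$ is a closed form. Liouville's theorem [17] states that, if the algebraic function $g'$ has an elementary integral, then

$$g'=a_0'+\sum_{j=1}^q c_j\,a_j'/a_j,\qquad a_j\in\mathbb C(x,g'),\quad c_j\in\mathbb C.$$

By passing to a basis of the additive group generated by the $c_j$, we may assume that they are linearly independent over $\mathbb Q$.

Each $a_j$ is meromorphic near $(0,\infty)$. Taking residues at a point $x>0$ gives $\sum_j c_j\operatorname{ord}_x a_j=0$. Thus $a_1,\dots,a_q$ have no zeros or poles on $(0,\infty)$, and consequently $a_0$ has no poles there. Near any positive definite $A$,

$$\operatorname{tr}g(A)=\operatorname{tr}a_0(A)+\sum_jc_j\log\det a_j(A)+\text{constant}.$$

The entries of $a_j(A)$ and $g'(A)$ are analytic in $A$. They are also algebraic: this follows from Lagrange interpolation where the eigenvalues are distinct, and the polynomial relations extend by continuity. Lemma 2, applied to real and imaginary parts, shows that $R_1$ is a closed form. Finally, $px^{p-1}$ is algebraic exactly when $p$ is rational. □

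### F. Proof of Theorem 5

For $z=(U,V)$ near $z^*$, write $X=UV^T=\hat U\Lambda\hat V^T$. Here $\hat U,\hat V$ have unit columns and $\Lambda$ is diagonal with $\lambda_i=\|U_{\cdot i}\|\|V_{\cdot i}\|$. Rescaling the orthogonal columns of $z^*$ to the column norms of $z$ shows that $R(z)\ge\sum_i g(\lambda_i)$.

Write $\hat U^T\hat U=I+E_1$ and $\hat V^T\hat V=I+E_2$. The matrices $E_1,E_2$ are symmetric with zero diagonal, and

$$X^TX\hat V=\hat V\Gamma,\qquad \Gamma=\Lambda(I+E_1)\Lambda(I+E_2).\tag{14}$$

Hence $S(X)=\operatorname{tr}h(\Gamma)$. Consider the analytic function

$$D(\Lambda,E_1,E_2)=\sum_i g(\lambda_i)-\operatorname{tr}h(\Gamma).$$

At $E_1=E_2=0$, both $D$ and its gradient in $(E_1,E_2)$ vanish for every $\Lambda$, because the $E_i$ have zero diagonal. At $\Lambda=\sigma I$, (4) shows that its quadratic part is

$$-\sigma^2h'(\sigma^2)\langle E_1,E_2\rangle-\tfrac12\sigma^4h''(\sigma^2)\|E_1+E_2\|^2=\frac{\sigma g'(\sigma)}8\|E_1-E_2\|^2-\frac{\sigma^2g''(\sigma)}8\|E_1+E_2\|^2.$$

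This form is positive definite. By continuity of the Hessian and Lemma 1(a),

$$\mathcal E(z,M)\ge c\big(\|X-X_M\|^2+\|E_1\|^2+\|E_2\|^2\big)$$

on a fixed neighborhood of $(z^*,M^*)$. With $\hat v=\hat V_{\cdot1}$, (14) now yields

$$\|X_M^TX_M\hat v-\lambda_1^2\hat v\|^2\le C\mathcal E(z,M).\tag{15}$$

If a symmetric matrix $Y$ has unit eigenvectors $q_1,q_2$ with eigenvalues $y_1,y_2$, then for every real $t$,

$$\|Y\hat v-t\hat v\|\ge\tfrac12|y_1-y_2|\min_{i=1,2}|\langle\hat v,q_i\rangle|.\tag{16}$$

Apply this to $Y=X_{M_\gamma}^TX_{M_\gamma}$. By hypothesis, the right side is at least $c\gamma$ for all $z$ in a fixed small ball about $z^*$. By (15), $\mathcal E(z,M_\gamma)\ge c\gamma^2$ throughout this ball.

The smooth nonnegative function $\mathcal E$ vanishes at $(z^*,M^*)$, so $\mathcal E(z_0,M_\gamma)\le C\gamma^2$. A $K$-bounded sequence therefore has $\|z_j-z_0\|^2\le jKC\gamma^2$. For a small enough $c$, it stays in the ball for all $j\le c\gamma^{-2}$. □

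### G. Proof of Theorem 6

*Step 1: Reduction to $2\times2$ matrices.* The columns of $H$ are orthonormal. For $X=H\bar XH^T$, the completion loss equals $f(\bar X,\bar M_\gamma)$ with $\omega_{11}=\omega_{22}=\frac34$ and $\omega_{12}=\omega_{21}=1$. Moreover,

$$\mathcal P_\Omega(HYH^T)H=H(\omega\circ Y).\tag{17}$$

The proximal map in (10) only rescales columns. Hence both algorithms preserve the form $U=H\bar U$, $V=H\bar V$, and they coincide with their counterparts on the weighted $2\times2$ problem.

At $\gamma=0$, the reduced spectral objective is at least $\frac38\|\bar X-\frac43I\|^2+S(\bar X)$, with equality at $\bar X=I$. We have

$$\tfrac38\big(x-\tfrac43\big)^2+\tfrac12\sqrt x=\tfrac{13}{24}+\tfrac18(\sqrt x-1)^2(3x+6\sqrt x+1).$$

Lemma 1(b), applied to the penalty $\frac43g$, shows that the reduced problem is well posed with solution $I$. Let $\bar X_\gamma$ be its solution for small $\gamma$, and put $X_\gamma=H\bar X_\gamma H^T$.

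*Step 2: Global optimality.* Let $X=\sum_{k=1}^2\sigma_ku_kv_k^T$ be the SVD of any $8\times8$ matrix of rank at most two. In each of the two blocks of four indices, independently draw a uniform ordered pair $(a_i,b_i)$ of distinct indices. Set $Y_{ij}=4X_{a_ib_j}$. Counting entries gives

$$\mathbb E f(Y,\bar M_\gamma)=\tfrac12\|\mathcal P_\Omega(X-M_\gamma)\|^2.$$

Let $u_k(a)$ and $v_k(b)$ denote the sampled two-dimensional subvectors. Each has expected squared norm $1/4$. By (2), Jensen's inequality and Cauchy–Schwarz,

$$\mathbb E S(Y)\le\sum_k\mathbb E\,g\big(4\sigma_k\|u_k(a)\|\|v_k(b)\|\big)\le S(X).$$

Thus the full and reduced problems have the same minimum.

At a minimizer, $Y=\bar X_\gamma$ for every draw, so $X$ agrees with $X_\gamma$ off the diagonal. Each diagonal entry lies in a singular $3\times3$ submatrix whose other entries are off-diagonal entries of $X$ and whose complementary block is $\bar X_\gamma/4$. This block is invertible, so the diagonal entry is determined too. Hence $X=X_\gamma$.

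*Step 3: The initialization is misaligned.* By (17), the symmetric matrix $\mathcal P_\Omega M_\gamma$ acts on the range of $H$ as $I+\gamma N$. On the orthogonal complement it has norm $(1+\gamma)/3$. Let $O$ be an orthogonal matrix of eigenvectors of $N$, in decreasing order of eigenvalue. For small $\gamma$, the initial factors are, up to column signs,

$$\bar U_0=\bar V_0=O\operatorname{diag}(1+\sqrt2\gamma,\ 1-\sqrt2\gamma)^{1/2}.$$

They lie within distance $C\gamma$ of $z^*=(O,O)$.

The solution $\bar X_\gamma$ is symmetric by uniqueness and positive definite by continuity. Its stationarity equation is

$$\omega\circ\bar X_\gamma+\tfrac14\bar X_\gamma^{-1/2}=I+\gamma N.\tag{18}$$

Differentiating at zero gives

$$\bar X_\gamma=I+\gamma\Xi+O(\gamma^2),\qquad \Xi=\begin{pmatrix}8/5&8/7\\8/7&-8/5\end{pmatrix}.$$

The traceless symmetric matrices $\Xi$ and $N$ are not proportional, so they share no eigenvector. The reduced problem therefore satisfies the hypotheses of Theorem 5.

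*Step 4: Statement 1.* Each block problem is convex, and $\tau_j$ bounds the Lipschitz constant of its smooth gradient. By the proximal gradient inequality [18, Lemma 2.3], a block update decreases $F$ by at least

$$\frac{\tau_j}2\|Y_{j+1}-Y_j\|^2-\frac{\tau_j}2\|\hat Y-Y_j\|^2\ \ge\ \frac{\tau_j}2\|Y_{j+1}-Y_j\|^2-0.99^2\,\frac{\tau_{j-1}}2\|Y_j-Y_{j-1}\|^2.$$

Summing over both blocks gives (5) with $K=2/((1-0.99^2)\tau_{\min})$, up to and including the first iterate that has a zero column. As in Appendix A-F, these iterates stay near $z^*$ for $j\le c\gamma^{-2}$. No column is deleted during this period, and Theorem 5 proves statement 1.

*Step 5: Statement 2.* During the same period $F$ is smooth near the iterates, and $\tau_j,w_j$ are bounded. The optimality conditions of (10) give

$$\|\nabla F(z_{j+1})\|\le C\big(\|z_{j+1}-z_j\|+\|z_j-z_{j-1}\|\big).$$

Consequently, $\sum_{1\le j\le c\gamma^{-2}}\|\nabla F(z_j)\|^2\le C\gamma^2$.

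At any such iterate, put $\bar X=\bar U\bar V^T$ and $G=\omega\circ(\bar X-\bar M_\gamma)$. Let $\hat u,\hat v$ be the normalized first columns of the factors. The first columns of the two partial gradients are $G\bar V_{\cdot1}+\frac14\hat u$ and $G^T\bar U_{\cdot1}+\frac14\hat v$. Therefore $\|G^TG\hat v-t\hat v\|\le C\|\nabla F\|$ for some scalar $t$.

By (18), $G^TG=\frac1{16}\bar X_\gamma^{-1}+O(\|\bar X-\bar X_\gamma\|)$. Applying (16) to $\frac1{16}\bar X_\gamma^{-1}$ gives

$$c_1\gamma\le\|\nabla F\|+\|\bar X-\bar X_\gamma\|$$

for a constant $c_1>0$. The first term exceeds $c_1\gamma/2$ for only a bounded number of indices, which proves statement 2.

*Step 6: Statement 3.* The new regularizer is $R_2$ for $g(x)=\frac12\sqrt x$, and $z^*=(O,O)$ satisfies $B=A^3$. By Theorem 3 and Step 2, the minimum is unchanged and the reduced representation is regular at $z^*$. Its initial error is $O(\gamma^2)$, which proves statement 3. □
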